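\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\bf What the quantum DPP sampler rejects:\\ nested Hamming sectors and\\ the maximality of projection DPPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum sampler of Fanuel and Bardenet loads the $r$ non-orthogonal columns of a matrix and obtains a superposition of Hamming weights $r,r-2,\dots$. Weight $r$ yields a projection determinantal point process (DPP), and the other weights are rejected. We ask how the rejected sectors relate to each other and to the accepted one. Our first result is that they are nested: they are the successive stages of a random set that grows into the projection DPP, two points at a time. The same nesting holds for every law with the half-plane property. Our second result is that a projection DPP stochastically dominates the point process of \emph{every} wave function that is built on the range of its kernel and vanishes when two particles meet, whatever its statistics or interactions. Thus Laughlin's states are subsets of the Ginibre ensemble, and the sine process is the largest band-limited process whose correlations vanish on the diagonals. We also determine exactly which $\beta$-ensembles are contained in, or contain, a unitary ensemble for every reference measure. In particular, $\mathrm{GSE}_N\subseteq \mathrm{GUE}_{2N-1}\subseteq \mathrm{GOE}_{4N-3}$ in a suitable coupling.
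\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Determinantal point processes, Clifford loaders, stochastic domination, $\beta$-ensembles.}

\tableofcontents

\section{Introduction}
A determinantal point process with kernel $K\in\C^{n\times n}$, written $\DPP(K)$, is a random subset of $\{1,\dots,n\}$ that contains any given set $S$ with probability $\det K_{SS}$. For an $n\times r$ matrix $X$ of rank $r$, the kernel
\[
\Pi_X=X(X^*X)^{-1}X^*
\]
defines a \emph{projection} DPP, which gives each set $S$ of size $r$ a mass proportional to $|\det X_{S:}|^2$. The uniform spanning tree of a graph is an example, and so are, in the continuum, the eigenvalues of the GUE, CUE and Ginibre ensembles.

To sample $\DPP(\Pi_X)$ for a real $X$ with unit-norm columns, \citet{FB25} prepare the state
\begin{equation}\label{eq:state}
\ket{\mathrm{columns}(X)}=\mathcal C(X_{:1})\cdots\mathcal C(X_{:r})\ket{\emptyset},
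\qquad \mathcal C(x)=\sum_{i=1}^n x_i(c_i+c_i^*),
\end{equation}
where the $c_i^*$ are fermionic creation operators and $\mathcal C(x)$ is a Clifford loader. Measuring the occupation numbers gives a random set $Y$ of size $r,r-2,r-4,\dots$. Conditionally on $|Y|=r$, its law is $\DPP(\Pi_X)$. The other \emph{Hamming sectors}, that is, the laws of $Y$ given $|Y|=s<r$, are discarded. For a graph they are laws on forests, shaped by interference, and they even depend on the order of the vertices.

Are these sectors partial samples of the target? More precisely, is there a growing random set that passes through each of them and ends at $\DPP(\Pi_X)$? And which other quantum states built on the columns of $X$ have the law of a subset of $\DPP(\Pi_X)$?

These are questions of stochastic domination. Building on an induction of \citet{FM92}, \citet{Lyons03} proved that a projection DPP dominates the projection DPP of any subspace of its range. This was extended to ordered Hermitian kernels by \citet{BBL09}, and to the continuum by \citet{Goldman10} and \citet{Lyons14}; see also \citet{Tripathi20}. \citet{BBL09} also showed that the fixed-size sectors of a strongly Rayleigh law are nested. These results do not answer our questions. The former treat Slater determinants and their mixtures, but not their superpositions. The latter requires negative correlations, which the output of \eqref{eq:state} need not have.

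\subsection{Contributions}
We answer both questions, and the second answer turns out to apply to interacting systems that have nothing to do with quantum circuits.

\paragraph{The Hamming sectors are nested.}
We show that the sectors of \eqref{eq:state} can be coupled as $\cdots\subset Y_{r-4}\subset Y_{r-2}\subset Y_r$ (Corollary~\ref{cor:loader}). The rejected forests are therefore stages in the growth of a uniform spanning tree. The underlying Theorem~\ref{thm:sectors} holds whenever the generating polynomial has no zero in the product of right half-planes. It also gives these laws the Feder--Mihail property, which \citet{KN10} point out is hard to establish when consecutive sectors are not ordered.

\paragraph{A projection DPP is the largest hard-core process.}
Let $V$ be a finite-dimensional space of functions, and let $\psi\in V^{\otimes N}$ vanish whenever two of its arguments coincide. Theorem~\ref{thm:hardcore} states that the point process with density $|\psi|^2$ is dominated by the projection DPP of $V$. Lyons' theorem is the case where $\psi$ is a determinant. Our statement covers every state of the fermionic Fock space of $V$, as well as hard-core bosons and Laughlin's wave functions. For band-limited processes no wave function is needed, and we obtain extremal characterizations of the CUE and of the sine process (Theorem~\ref{thm:band}).

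\paragraph{Inclusions between $\beta$-ensembles.}
Suppose that $\beta$ or $\beta'$ equals $2$. Theorem~\ref{thm:beta} states that the $\beta$-ensemble with $N$ points is dominated by the $\beta'$-ensemble with $M$ points, for every reference measure, if and only if $\beta/\beta'$ is an integer and $\beta(N-1)\leq\beta'(M-1)$. In the bulk limit,
\[
\mathrm{Sine}_4\text{ at intensity }\tfrac12\ \subseteq\ \mathrm{Sine}_2\text{ at intensity }1\ \subseteq\ \mathrm{Sine}_1\text{ at intensity }2 .
\]
The closest results we know of are the decimation identities of \citet{MD63}, \citet{FR01} and \citet{Forrester09}. For special weights, these extract a $\beta$-ensemble from a $4/\beta$-ensemble, or a unitary ensemble from the union of two orthogonal ones. \citet{Baslingker23} compares largest eigenvalues for different values of $\beta$. To our knowledge, both inclusions displayed above are new.

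\subsection{Notations}
We write $z^S=\prod_{i\in S}z_i$. A \emph{generating polynomial} is a nonzero polynomial $f=\sum_{S\subseteq\{1,\dots,n\}}a_Sz^S$ with all $a_S\geq0$; in particular, it is affine in each variable. For $w\in(0,\infty)^n$, it defines the law $\mu_f^w(S)=a_Sw^S/f(w)$. We write $\mu_f$ when $w=\mathbf 1=(1,\dots,1)$. The homogeneous part of degree $s$ of $f$ is $f_s$.

For two laws on point configurations, $\mu\st\nu$ means that $\int F\,d\mu\leq\int F\,d\nu$ for every bounded measurable $F$ that is nondecreasing for inclusion. By Strassen's theorem, this holds if and only if there is a coupling of $Y\sim\mu$ and $Z\sim\nu$ with $Y\subseteq Z$. The relation is preserved by weak limits. See \citet{KKO77} for both facts.

\section{Comparing two laws through their marginals}
Our proofs reduce domination to an inequality between one-point marginals. The reduction is the induction of \citet{FM92}, which we carry out in the form we need.

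\begin{lemma}[Comparison]\label{lem:compare}
Let $f,h$ be generating polynomials, with $h$ homogeneous. Assume that
\begin{equation}\label{eq:W}
W_i(f,h)\triangleq f\,\partial_ih-h\,\partial_if\geq0\quad\text{on }(0,\infty)^n,\qquad 1\leq i\leq n.
\end{equation}
Then $\mu_f^w\st\mu_h^w$ for all $w\in(0,\infty)^n$.
\end{lemma}
Condition \eqref{eq:W} is also necessary, because $w_i\partial_if(w)/f(w)$ is the probability that $i$ is present under $\mu_f^w$.

\begin{proof}
Rescaling the variables preserves \eqref{eq:W}, so we take $w=\mathbf 1$. Let $Y\sim\mu_f$ and $Z\sim\mu_h$, and set $q_i=\mathbb P(i\in Y)$ and $p_i=\mathbb P(i\in Z)$. Then $q_i\leq p_i$. If $Z$ is deterministic, this already gives $Y\subseteq Z$ almost surely. Otherwise, fix a nondecreasing $F$ and argue by induction on $n$. We have
\begin{equation}\label{eq:cov}
\sum_i\Cov\big(F(Z),1_{i\in Z}\big)=\Cov\big(F(Z),|Z|\big)\geq0,
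\end{equation}
since $|Z|$ is constant. The terms with $p_i\in\{0,1\}$ vanish. Hence some $i$ satisfies $0<p_i<1$ and
\[
m_1\triangleq\E[F(Z)\mid i\in Z]\ \geq\ m_0\triangleq\E[F(Z)\mid i\notin Z].
\]
Write $f=f^0+z_if^1$ and $h=h^0+z_ih^1$, with coefficients free of $z_i$. For $j\neq i$, $W_j(f,h)$ has degree at most two in $z_i$. Its constant term is $W_j(f^0,h^0)$ and its coefficient of $z_i^2$ is $W_j(f^1,h^1)$. Letting $z_i\to0$ and $z_i\to\infty$ shows that both pairs satisfy \eqref{eq:W}. These pairs describe the laws conditioned on the status of $i$, and $h^0,h^1$ are nonzero and homogeneous. Applying the induction hypothesis to each status that has positive probability for $Y$, we get
\[
\E F(Y)\leq q_im_1+(1-q_i)m_0\leq p_im_1+(1-p_i)m_0=\E F(Z).\qedhere
\]
\end{proof}

\section{The Hamming sectors are nested}
\subsection{Laws with the half-plane property}
A polynomial has the \emph{half-plane property} if it does not vanish when all its variables have positive real part \citep{COSW04}. We need one classical fact in a single variable. If a real polynomial $\gamma(t)=\sum_k\gamma_kt^k$ has a positive leading coefficient and all its zeros in the open left half-plane, then all minors of its Hurwitz matrix $(\gamma_{2j-i})_{i,j}$ are nonnegative \citep{Asner70,Kemperman82}. The $2\times2$ minors give
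\begin{equation}\label{eq:hurwitz}
\gamma_s\gamma_{s+1}\geq\gamma_{s-1}\gamma_{s+2}\qquad\text{for all }s,
\end{equation}
where missing coefficients are zero. By considering $\gamma(t+\epsilon)$, we see that \eqref{eq:hurwitz} persists when zeros are allowed on the imaginary axis.

\begin{theorem}[Nested sectors]\label{thm:sectors}
Let $f$ be a generating polynomial with the half-plane property, and let $Y\sim\mu_f$.
\begin{itemize}
\item[(i)] If $s<s'$ have the same parity and $f_s,f_{s'}\neq0$, then $\mu_{f_s}\st\mu_{f_{s'}}$.
\item[(ii)] For every nondecreasing $F$, we have $\Cov(F(Y),|Y|)\geq0$. Consequently, $\mu_f^{t\mathbf 1}$ is stochastically nondecreasing in $t>0$.
\end{itemize}
\end{theorem}
The parity condition cannot be removed. For $f=(1+z_1z_2)(1+z_3)$, the sectors of sizes one and two are the sets $\{3\}$ and $\{1,2\}$.

\begin{proof}
Assume first that $f$ is even or odd. Then $t\mapsto f(t\mathbf 1)$ has only imaginary zeros, so it equals $c\,t^{s_0}\prod_j(t^2+\alpha_j)$ with $c,\alpha_j>0$. The nonzero sectors are thus $s_0,s_0+2,\dots,\deg f$, and it suffices to treat $s'=s+2$.

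Fix $w\in(0,\infty)^n$ and an index $i$, and set
\[
\gamma(t)=f(tw_1,\dots,tw_{i-1},1,tw_{i+1},\dots,tw_n).
\]
This polynomial has nonnegative coefficients and no zero with $\mathrm{Re}\,t>0$. The monomials of $f$ that contain $z_i$ and those that do not contribute to powers of $t$ of opposite parities. Therefore, whenever $s$ has the parity of $f$,
\[
f_s(w)=\gamma_s+w_i\gamma_{s-1},\qquad \partial_if_s(w)=\gamma_{s-1}.
\]
It follows that
\[
W_i(f_s,f_{s+2})(w)=\gamma_s\gamma_{s+1}-\gamma_{s-1}\gamma_{s+2}\geq0
\]
by \eqref{eq:hurwitz}. Lemma~\ref{lem:compare} gives (i). In turn, $\E[F(Y)\mid |Y|]$ is a nondecreasing function of $|Y|$, so its covariance with $|Y|$ is nonnegative.

Now assume that the even part $f_{\rm e}$ and the odd part $f_{\rm o}$ of $f$ are both nonzero. We use a standard Hermite--Biehler argument. Let $z=x+\mathrm iy$ with $x\in(0,\infty)^n$ and $y\in\R^n$. The zeros of $g(t)=f(tx+\mathrm iy)$ have nonpositive real part, so
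\[
|f(-z)|=|g(-1)|\leq|g(1)|=|f(z)|.
\]
The function $u(z)=f(-z)/f(z)$ is not constant, hence $|u|<1$ by the maximum principle. Thus $f_{\rm e}=(1+u)f/2$ and $f_{\rm o}=(1-u)f/2$ have the half-plane property, which proves (i).

Moreover, $f_{\rm e}/f_{\rm o}=(1+u)/(1-u)$ has positive real part. With one more variable $z_0$, the even polynomial $f_{\rm e}+z_0f_{\rm o}$ and the odd polynomial $z_0f_{\rm e}+f_{\rm o}$ therefore have the half-plane property. Once the point $0$ is forgotten, their sectors are the laws of $Y$ given $\lceil|Y|/2\rceil$ and given $\lfloor|Y|/2\rfloor$, respectively. By the first case, $F(Y)$ has nonnegative covariance with each of these two variables, and their sum is $|Y|$.

Finally, the derivative of $\int F\,d\mu_f^{t\mathbf 1}$ in $\log t$ is the covariance in (ii) for the polynomial $f(tz)$, which also has the half-plane property.
\end{proof}

\begin{remark}[Comparison without homogeneity]\label{rem:inhom}
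Lemma~\ref{lem:compare} still holds if $h$ has the half-plane property instead of being homogeneous. Indeed, \eqref{eq:cov} is then Theorem~\ref{thm:sectors}(ii). The nonzero polynomials $h^0=\lim_{z_i\to0}h$ and $h^1=\lim_{z_i\to\infty}h/z_i$ inherit the half-plane property by Hurwitz's theorem on limits of zero-free functions.
\end{remark}

\subsection{Example: Clifford loaders and dimer-rooted forests}
Let $X\in\R^{n\times r}$ have rank $r$, and let $A\in\R^{r\times r}$ be skewsymmetric. \citet[Section 4.1]{FB25} show that
\begin{equation}\label{eq:law}
\mathbb P(Y=S)\ \propto\ \det\begin{bmatrix}0&X_{S:}\\-(X_{S:})^\top&A\end{bmatrix}
\end{equation}
defines the DPP with kernel $K_A=X(A+X^\top X)^{-1}X^\top$, and that its sector of size $r$ is $\DPP(\Pi_X)$. The output of \eqref{eq:state} is the case where $A$ agrees with $X^\top X$ above the diagonal.

\begin{corollary}[The rejected samples grow into the target]\label{cor:loader}
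Let $Y$ have law \eqref{eq:law}, and let $s_0=\dim\ker A$. There are random sets
\[
Y_{s_0}\subset Y_{s_0+2}\subset\dots\subset Y_r\sim\DPP(\Pi_X)
\]
such that $Y_s$ has the law of $Y$ given $|Y|=s$. Moreover, $\DPP(K_{\tau A})$ is stochastically nonincreasing in $\tau\geq0$.
\end{corollary}
\begin{proof}
Expanding along the first $n$ diagonal entries shows that the generating polynomial of \eqref{eq:law} is
\[
f(z)=z_1\cdots z_n\det\begin{bmatrix}\Diag(z)^{-1}&X\\-X^\top&A\end{bmatrix}=\det\big(A+X^\top\Diag(z)X\big).
\]
The Hermitian part of the last matrix is $X^\top\Diag(\mathrm{Re}\,z)X$, which is positive definite when all $\mathrm{Re}\,z_i>0$. So $f$ has the half-plane property, as do the nonsymmetric $L$-ensembles treated by \citet{AASV21}. The polynomial $f(t\mathbf 1)$ is proportional to the characteristic polynomial of a skewsymmetric matrix congruent to $A$, so the possible sizes are $s_0,s_0+2,\dots,r$. We obtain the chain by gluing the couplings of consecutive sectors given by Theorem~\ref{thm:sectors}(i). Replacing $A$ by $\tau A$ turns $f(z)$ into $\tau^rf(z/\tau)$, so the last claim follows from Theorem~\ref{thm:sectors}(ii) and continuity at $\tau=0$.
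\end{proof}

When $X$ is a reduced and normalized incidence matrix, the $Y_s$ are the dimer-rooted forests of \citet{FB25} with $s$ edges, and $Y_r$ is a uniform spanning tree. The chain exists for every root and every order of the vertices.

\begin{example}[Positive correlations]
For two triangles that share only the root, $f$ is proportional to
\[
(1+z_1z_2+z_1z_3+z_2z_3)(1+z_4z_5+z_4z_6+z_5z_6).
\]
In the sector $s=2$, each edge has probability $1/3$, while two edges of the same triangle appear together with probability $1/6>1/9$. This sector is not strongly Rayleigh.
\end{example}

\section{A projection DPP dominates every hard-core state}
Corollary~\ref{cor:loader} uses the particular form of \eqref{eq:state}. We now show that domination by the last set of the chain requires much less.

\subsection{A positivity criterion}
The idea is to evaluate the generating polynomial at weights that are allowed to be negative. Let $X\in\C^{n\times r}$ have rank $r$, and put
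\[
G(z)=X^*\Diag(z)X=\sum_iz_i\,v_iv_i^*,\qquad v_i=(X_{i:})^*.
\]

\begin{proposition}[Positivity criterion]\label{prop:positive}
Let $f$ be a generating polynomial such that $f(z)\geq0$ for every $z\in\R^n$ for which $G(z)$ is positive semidefinite. Then $\mu_f\st\DPP(\Pi_X)$.
\end{proposition}
\begin{proof}
By the Cauchy--Binet formula, $h=\det G$ is a homogeneous generating polynomial of $\DPP(\Pi_X)$. Fix $w\in(0,\infty)^n$ and $i$, and let
\begin{equation}\label{eq:kappa}
\kappa=\frac{\partial_ih(w)}{h(w)}=v_i^*G(w)^{-1}v_i=\max_{c\neq0}\frac{|v_i^*c|^2}{c^*G(w)c}.
\end{equation}
For every $t>0$ with $t\kappa\leq1$, the matrix $G(w-te_i)=G(w)-tv_iv_i^*$ is positive semidefinite. Since $f$ is affine in $z_i$, we get
\[
f(w)-t\,\partial_if(w)=f(w-te_i)\geq0
\]
for all such $t$. Hence $\partial_if(w)\leq\kappa f(w)$, which is \eqref{eq:W}. Lemma~\ref{lem:compare} concludes.
\end{proof}

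\subsection{Hard-core wave functions}
Let $\lambda$ be a finite measure on a locally compact Polish space $\Omega$. A function on $\Omega^N$ is \emph{hard-core} if it vanishes whenever two of its arguments are equal. For a hard-core Borel function $p\geq0$, let $\Law(p,\lambda)$ be the law of the set $\{x_1,\dots,x_N\}$ when $(x_1,\dots,x_N)$ has density proportional to $p$ with respect to $\lambda^{\otimes N}$. It is defined when $0<\int p\,d\lambda^{\otimes N}<\infty$.

\begin{lemma}[Reduction to finite supports]\label{lem:finite}
Let $p$ on $\Omega^N$ and $q$ on $\Omega^M$ be nonnegative, Borel and hard-core. If $\Law(p,\lambda)\st\Law(q,\lambda)$ for every finitely supported $\lambda$ for which both sides are defined, then the same holds for every finite $\lambda$ for which both sides are defined.
\end{lemma}
\begin{proof}
Normalize $\lambda$, and let $\lambda_n$ be the empirical measure of $n$ independent draws from it. Let $F$ be a bounded measurable function of the configuration. Since $p$ is hard-core, $\int Fp\,d\lambda_n^{\otimes N}$ is a U-statistic with an integrable kernel, up to a factor that tends to one. By the strong law of \citet{Hoeffding61}, it converges almost surely to $\int Fp\,d\lambda^{\otimes N}$. The same is true for $F=1$ and for $q$. For each nondecreasing $F$, the inequality between the two expectations therefore passes from $\lambda_n$ to $\lambda$.
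\end{proof}

Let $\varphi_1,\dots,\varphi_r$ be Borel functions that are linearly independent in $L^2(\lambda)$, and let $V$ be their span. The projection DPP of $V$ is
\[
\DPP(V,\lambda)=\Law\big(|\det(\varphi_j(x_i))_{i,j\leq r}|^2,\lambda\big).
\]

\begin{theorem}[Maximality of projection DPPs]\label{thm:hardcore}
Let
\[
\psi(x_1,\dots,x_N)=\sum_{j_1,\dots,j_N=1}^r\Psi_{j_1\dots j_N}\,\varphi_{j_1}(x_1)\cdots\varphi_{j_N}(x_N),\qquad\Psi\neq0,
\]
be hard-core. Then $\Law(|\psi|^2,\lambda)\st\DPP(V,\lambda)$.
\end{theorem}
No symmetry of $\psi$ is assumed. The determinant is itself an admissible $\psi$, so $\DPP(V,\lambda)$ is the greatest element of this family of laws. The hard-core condition cannot be dropped: for $r=1$, the function $\varphi_1(x_1)\varphi_1(x_2)$ produces two points while the DPP has one.

\begin{proof}
By Lemma~\ref{lem:finite}, we may take $\lambda=\sum_{i=1}^nw_i\delta_{\xi_i}$ with distinct $\xi_i$, such that $X_{ij}=\sqrt{w_i}\,\varphi_j(\xi_i)$ has rank $r$. For $z\in\R^n$, define the signed measure $\lambda_z=\sum_iz_iw_i\delta_{\xi_i}$, so that $G(z)_{jk}=\int\overline{\varphi_j}\varphi_k\,d\lambda_z$. Then
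\[
f(z)\triangleq\int|\psi|^2\,d\lambda_z^{\otimes N}=\Psi^*\,G(z)^{\otimes N}\,\Psi .
\]
Because $\psi$ is hard-core, $f$ is affine in each variable, and it is a generating polynomial of $\Law(|\psi|^2,\lambda)$. Tensor powers of positive semidefinite matrices are positive semidefinite, so Proposition~\ref{prop:positive} applies.
\end{proof}

We now return to circuits. Let $b_j^*=\sum_iX_{ij}c_i^*$, and let $\mathcal F(X)$ be the span of the states $b_{j_1}^*\cdots b_{j_N}^*\ket{\emptyset}$, $N\geq0$.

\begin{corollary}[Every state of the Fock space]\label{cor:fock}
In any pure or mixed state supported on $\mathcal F(X)$, the set of occupied modes is stochastically dominated by $\DPP(\Pi_X)$.
\end{corollary}
\begin{proof}
Domination by a fixed law is preserved by mixtures. It is thus enough to take a pure state $\ket{\phi}$ and to condition on finding $N\geq1$ particles. The resulting law is $\Law(|\psi|^2,\lambda)$, where $\lambda$ is the counting measure and $\psi(i_1,\dots,i_N)=\langle\emptyset|c_{i_N}\cdots c_{i_1}\ket{\phi}$. This function is a linear combination of minors $\det(X_{i_aj_b})_{a,b\leq N}$, so Theorem~\ref{thm:hardcore} applies.
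\end{proof}

For a real $X$, the space $\mathcal F(X)$ is preserved by the loaders of its columns and by all functions of the Hamming weight. Hence the output of any circuit made of these operations and started from the vacuum is distributed as a subset of the target. This includes the Grover iterates of \citet{FB25}, and circuits with ancilla controls or post-selection.

\begin{example}[Laughlin states]
Let $\lambda$ be the standard complex Gaussian measure, and let $V$ consist of the polynomials of degree less than $M$. Then $\DPP(V,\lambda)$ is the Ginibre ensemble with $M$ points. It dominates every hard-core polynomial wave function of degree less than $M$ in each variable. For every integer $m\geq1$, even or odd, the $N$-particle state $\prod_{j<k}(x_j-x_k)^m$ of \citet{Laughlin83} is thus a subset of the Ginibre ensemble with $m(N-1)+1$ points.
\end{example}

\subsection{Band-limited processes}
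In dimension one, the density need not be a square, or even a sum of squares. Let $\mathcal B$ be the space of real bounded continuous functions on $\R$ whose Fourier transform, for the characters $e^{2\pi\mathrm i\xi x}$, is supported in $[-1,1]$. The sine process is the DPP on $\R$ with kernel $\sin(\pi(x-y))/(\pi(x-y))$.

\begin{theorem}[Maximality of the CUE and of the sine process]\label{thm:band}\leavevmode
\begin{itemize}
\item[(i)] Let $p$ be a hard-core probability density for $N$ points on the unit circle. Assume that $p$ is a trigonometric polynomial of degree at most $D$ in each variable. Then its point process is dominated by the CUE with $D+1$ points.
\item[(ii)] Let $Y$ be a point process on $\R$ with continuous hard-core correlation functions $\rho_k\leq C^k$, for some constant $C$. Assume that each $\rho_k$ belongs to $\mathcal B$ in each variable. Then $Y$ is dominated by the sine process.
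\end{itemize}
\end{theorem}
In both cases, the dominating process itself satisfies the hypotheses. Part (ii) is proved in Appendix~\ref{app:sine}.

\begin{proof}[Proof of (i)]
Take $\varphi_j(x)=x^{j-1}$ for $1\leq j\leq D+1$, and reduce to a finitely supported $\lambda$ as in the proof of Theorem~\ref{thm:hardcore}. Here $G(z)$ is the Toeplitz moment matrix of $\lambda_z$. If it is positive semidefinite, the Carath\'eodory--Toeplitz theorem gives a \emph{positive} measure $\sigma$ on the circle that has the same Fourier coefficients as $\lambda_z$ in orders $-D,\dots,D$. Hence
\[
f(z)\triangleq\int p\,d\lambda_z^{\otimes N}=\int p\,d\sigma^{\otimes N}\geq0,
\]
and Proposition~\ref{prop:positive} applies.
\end{proof}

\section{Inclusions between $\beta$-ensembles}
Let $\Delta(x)=\prod_{j<k}(x_k-x_j)$. For a finite measure $\lambda$ on $\C$ and $\beta>0$, the $\beta$-ensemble with $N$ points is $\mathrm E_\beta(N,\lambda)=\Law(|\Delta|^\beta,\lambda)$. For $\beta=2$, it is the projection DPP of the polynomials of degree less than $N$. We now identify all the $\beta$-ensembles that lie below or above this DPP for every $\lambda$.

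\begin{theorem}[Characterization of the inclusions]\label{thm:beta}
Let $N,M\geq2$ and $\beta,\beta'>0$, with $\beta=2$ or $\beta'=2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mathrm E_\beta(N,\lambda)\st\mathrm E_{\beta'}(M,\lambda)$ for every finite measure $\lambda$ on $\C$ for which both sides are defined.
\item[(ii)] The same holds for every such $\lambda$ that is finitely supported in $\R$.
\item[(iii)] The ratio $m=\beta/\beta'$ is an integer, and $m(N-1)\leq M-1$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii), and let
\[
U=\{j\beta:0\leq j<N\},\qquad U'=\{j\beta':0\leq j<M\}.
\]
For $R>1$, let $\lambda$ put mass $R^{-u^2/2}$ at the point $R^u$, for each $u\in U\cup U'$. As $R\to\infty$, the configuration with exponents $u_0<\dots<u_{N-1}$ has weight
\[
(1+o(1))\,R^{\sum_j(j\beta u_j-u_j^2/2)}
\]
in $\mathrm E_\beta(N,\lambda)$. Up to an additive constant, the exponent is $-\frac12\sum_j(u_j-j\beta)^2$. So $\mathrm E_\beta(N,\lambda)$ concentrates on the single configuration $\{R^u:u\in U\}$, and likewise $\mathrm E_{\beta'}(M,\lambda)$ concentrates on $\{R^u:u\in U'\}$. Domination forces $U\subseteq U'$, which is (iii).

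Assume (iii). If $\beta'=2$, then $\psi=\Delta^m$ is hard-core and has degree $m(N-1)\leq M-1$ in each variable. Thus (i) follows from Theorem~\ref{thm:hardcore}.

The remaining case is $\beta=2$ and $\beta'=2/m\leq1$. By Lemma~\ref{lem:finite}, we may assume that $\lambda$ is supported on $n\geq M$ distinct points $\xi_1,\dots,\xi_n$. Write $\Delta_S=|\Delta((\xi_j)_{j\in S})|$, and let
\[
f(z)=\sum_{|S|=N}\Delta_S^2\,z^S,\qquad h(z)=\sum_{|T|=M}\Delta_T^{\beta'}z^T.
\]
Fix $w\in(0,\infty)^n$ and $i$. Formula \eqref{eq:kappa}, applied to the $n\times N$ Vandermonde matrix, gives a nonzero polynomial $q$ of degree less than $N$ such that
\[
\frac{\partial_if(w)}{f(w)}=\frac{|q(\xi_i)|^2}{\sum_jw_j|q(\xi_j)|^2}.
\]
The polynomial $q^m$ has degree less than $M$. Lagrange interpolation on any set $T$ of size $M$ yields
\[
|q(\xi_i)|^m\Delta_T\leq\sum_{j\in T}|q(\xi_j)|^m\,\Delta_{T\setminus j}\prod_{k\in T\setminus j}|\xi_i-\xi_k|.
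\]
We raise this to the power $\beta'$, using the subadditivity of $t\mapsto t^{\beta'}$. We then multiply by $w^T$ and sum over $T$. Setting $T'=T\setminus j$ and dropping the constraint $j\notin T'$, we obtain
\[
|q(\xi_i)|^2h(w)\leq\Big(\sum_jw_j|q(\xi_j)|^2\Big)\sum_{|T'|=M-1}w^{T'}\Delta_{T'}^{\beta'}\prod_{k\in T'}|\xi_i-\xi_k|^{\beta'}.
\]
The last sum is $\partial_ih(w)$, because its terms with $i\in T'$ vanish. Hence $\partial_if/f\leq\partial_ih/h$ at $w$, and Lemma~\ref{lem:compare} gives (i).
\end{proof}

With the common weight $e^{-x^2/2}dx$, Theorem~\ref{thm:beta} gives
\[
\mathrm{GSE}_N\st\mathrm{GUE}_{2N-1}\st\mathrm{GOE}_{4N-3}.
\]
The same chain holds for the Laguerre, Jacobi and circular weights.

\begin{corollary}[Bulk limits]\label{cor:sine}
Let $\mathcal S_\beta$ be the $\mathrm{Sine}_\beta$ process scaled to have intensity $2/\beta$. For all integers $m,\ell\geq1$, we have $\mathcal S_{2m}\st\mathcal S_2\st\mathcal S_{2/\ell}$.
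\end{corollary}
\begin{proof}
For $\lambda$ uniform on the unit circle, Theorem~\ref{thm:beta} gives
\[
\mathrm E_{2m}(k+1,\lambda)\st\mathrm E_2(mk+1,\lambda)\st\mathrm E_{2/\ell}(\ell mk+1,\lambda).
\]
Multiply the arguments of the points, taken in $(-\pi,\pi]$, by $mk/2\pi$. The three intensities tend to $1/m$, $1$ and $\ell$ as $k\to\infty$. At this scale, the circular $\beta$-ensemble converges in law to $\mathrm{Sine}_\beta$ \citep{KS09,Nakano14}, and domination passes to the limit.
\end{proof}

\section{Conclusion}
The samples rejected by the quantum DPP sampler are distributed as the earlier stages of an accepted one. The nesting of the sectors comes from the half-plane property. Domination by the target is much more general: it holds for every hard-core state built on the same one-particle space, and it leads to inclusions between classical point processes.

Two limitations should be kept in mind. First, we prove that couplings exist, and we claim no speedup of the sampler. Whether a rejected sample can be completed more cheaply than a fresh sample can be drawn remains open. Second, Theorem~\ref{thm:beta} is sharp only as a statement about all reference measures. For one fixed measure, fewer points or other values of $\beta$ may suffice, and we do not know the largest intensity at which $\mathrm{Sine}_\beta$ fits inside the sine process.

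\appendix
\section{Maximality of the sine process}\label{app:sine}
We prove Theorem~\ref{thm:band}(ii). Let $\mathcal H$ be the Paley--Wiener space of $L^2$ functions with spectrum in $[-1/2,1/2]$, and let $k_x\in\mathcal H$ be its reproducing kernel at $x$. For a finite signed measure $u$ on $\R$, put
\[
\Phi(u)=\sum_{k\geq0}\frac1{k!}\int\rho_k\,du^{\otimes k}.
\]

\begin{lemma}[Positivity of the generating functional]\label{lem:Phi}
If $\int|\phi|^2dx+\int|\phi|^2du\geq0$ for all $\phi\in\mathcal H$, then $\Phi(u)\geq0$.
\end{lemma}
\begin{proof}
Consider the seminorm $\|u\|_*=\sup\{\int b\,du:b\in\mathcal B,\ \|b\|_\infty\leq1\}$. By Fubini's theorem, integrating one variable of $\rho_k$ against a finite measure leaves a function that belongs to $\mathcal B$ in each other variable. Integrating the variables one at a time gives
\[
\Big|\int\rho_k\,du_1\cdots du_k\Big|\leq C^k\prod_j\|u_j\|_*,
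\]
so $\Phi$ is continuous for $\|\cdot\|_*$.

Every $\|\cdot\|_*$-continuous linear functional is of the form $u\mapsto\int b\,du$ with $b\in\mathcal B$. Indeed, on $L^1$ it is represented by some $b\in L^\infty$. It vanishes on the Schwartz functions whose spectrum is disjoint from $[-1,1]$, so $b\in\mathcal B$. The representation extends to all $u$, because $\|u-u*\eta\|_*=0$ for a real even Schwartz function $\eta$ with $\widehat\eta=1$ near $[-1,1]$.

On the convex set $\mathcal K=\{v\,dx:v\in L^1,\ v\geq-1\}$, we have
\[
\Phi(v\,dx)=\E\prod_{x\in Y}(1+v(x))\geq0.
\]
It thus suffices to show that $u$ lies in the $\|\cdot\|_*$-closure of $\mathcal K$. If it does not, the Hahn--Banach theorem gives $b\in\mathcal B$ with $\int b\,du<\inf_{\mathcal K}\int bv\,dx$. This infimum is finite only if $b$ is nonnegative and integrable, and it then equals $-\int b\,dx$. By Akhiezer's factorization theorem \citep[Section 7.5]{Boas54}, a nonnegative integrable function in $\mathcal B$ equals $|\phi|^2$ for some $\phi\in\mathcal H$. This contradicts the assumption on $u$.
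\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}(ii)]
Fix a compact interval $J$. The Janossy densities of $Y\cap J$ are
\[
j_k(x)=\sum_{l\geq0}\frac{(-1)^l}{l!}\int_{J^l}\rho_{k+l}(x,y)\,dy,\qquad x\in J^k.
\]
They are continuous, nonnegative, hard-core and bounded by $C^ke^{C|J|}$. Let $\xi_1,\dots,\xi_n$ be the midpoints of a regular subdivision of $J$, and set $u_z=\sum_iz_i\delta_{\xi_i}-1_J\,dx$. The binomial formula gives
\[
f(z)\triangleq\Phi(u_z)=\sum_Sj_{|S|}\big((\xi_i)_{i\in S}\big)z^S.
\]
By convergence of Riemann sums, $f$ is nonzero for large $n$, and the laws $\mu_f^{(|J|/n)\mathbf 1}$, viewed as point processes on $J$, converge weakly to the law of $Y\cap J$.

For the sine process, the same construction gives the Fredholm determinant $h(z)=\det G(z)$ of the operator
\[
G(z)=T+\sum_iz_i\,k_{\xi_i}k_{\xi_i}^*,\qquad T=I-\int_Jk_xk_x^*\,dx,
\]
on $\mathcal H$. The operator $T$ is a trace-class perturbation of the identity, and $\langle\phi,T\phi\rangle=\int_{\R\setminus J}|\phi|^2dx>0$ for $\phi\neq0$ by analyticity. So $T$ is positive and invertible. When all $\mathrm{Re}\,z_i>0$, the Hermitian part of $G(z)$ is at least $T$. Hence $h$ has the half-plane property.

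For real $z$, we have $\langle\phi,G(z)\phi\rangle=\int|\phi|^2dx+\int|\phi|^2du_z$. By Lemma~\ref{lem:Phi}, $f(z)\geq0$ whenever $G(z)$ is positive semidefinite. The computation in the proof of Proposition~\ref{prop:positive}, with $v_i=k_{\xi_i}$, now yields \eqref{eq:W}. By Remark~\ref{rem:inhom}, $\mu_f^w\st\mu_h^w$ for all positive $w$. We conclude by taking $w=(|J|/n)\mathbf 1$, letting $n\to\infty$, and then letting $J$ increase to $\R$.
\end{proof}

\end{document}
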